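\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,times,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem*{charges}{Charges}
\newtheorem*{shearer}{Shearer's Bound}
\newtheorem*{confined}{Confined and Local Actions}
\newtheorem*{haight}{Haight's Theorem}

\newcommand{\vbl}{\mathrm{vbl}}
\newcommand{\pa}{\mathrm{par}}
\newcommand{\Desc}{\mathrm{Desc}}
\newcommand{\alarm}{\mathsf{alarm}}
\newcommand{\wait}{\mathsf{wait}}
\newcommand{\run}{\mathsf{run}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\title{Shearer's Bound is Tight for Focused Local Search\\ under General Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Achlioptas and Iliopoulos analyze focused local search by charging each constraint against an arbitrary measure. Their convergence condition is known to extend to Shearer's bound. When each step changes only the variables of a violated constraint one may hope to go further, since for product measures Shearer's bound is not tight on any non-chordal graph. We show that no condition on scopes and charges can do so. For every system of scopes and every vector $p$ strictly beyond Shearer's bound we construct three instances over large finite domains. The first is unsatisfiable, yet has a positive Gibbs measure and local actions with charges at most $p$. The second is unsatisfiable, yet has a positive measure under which constraint $i$ is violated with probability exactly $p_i$, whatever the variables outside its scope. The third has a product measure and local, atomic resampling oracles with charges at most $p$, yet with positive probability the walk never stops, however flaws are chosen.
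\end{abstract}

\section{Introduction}

Let $\Omega$ be the set of all assignments to $n$ variables with finite domains. Let $f_1,\ldots,f_m\subseteq\Omega$ be \emph{flaws}, where membership in $f_i$ is decided by a non-empty set of variables $\vbl(i)$, the \emph{scope} of $f_i$. The instance is \emph{satisfiable} if some state lies in no flaw. In the framework of Achlioptas and Iliopoulos~\cite{AI} one looks for such a state by a random walk. At a flawed state $\sigma$, a flaw-choice mechanism picks some $f_i\ni\sigma$, and the walk moves to $\tau$ with probability $\rho_i(\sigma,\tau)$. The transitions of positive probability are the \emph{actions} for $f_i$. Progress is judged against a probability measure $\mu>0$ on $\Omega$, which the analyst is free to choose.

\begin{charges}
The \emph{charge} of $f_i$ is
\[
\gamma_i=\max_{\tau\in\Omega}\ \frac{1}{\mu(\tau)}\sum_{\sigma\in f_i}\mu(\sigma)\rho_i(\sigma,\tau)\enspace.
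\]
The actions \emph{regenerate} $\mu$, or are \emph{resampling oracles}~\cite{HV}, if for every $i$ the quantity being maximized equals $\mu(f_i)$ at every $\tau$. They are \emph{atomic} if for every $i$ and $\tau$ at most one action for $f_i$ ends at $\tau$.
\end{charges}

This is the charge of the journal version~\cite{AIK} of~\cite{AI}. It never exceeds the original charge, and equals it for atomic actions. The main theorem of~\cite{AI} says that the walk stops quickly if the charges satisfy a Lov\'asz Local Lemma (LLL) condition on the \emph{causality digraph}, which has an arc $i\to j$ when addressing $f_i$ can introduce $f_j$. For undirected causality graphs, Kolmogorov~\cite{K} relaxed this to the condition of Shearer~\cite{S}.

\begin{shearer}
For a graph $G$ on $[m]$ and $S\subseteq[m]$, let $Q_S(p)=\sum_I(-1)^{|I|}\prod_{i\in I}p_i$, where $I$ ranges over the independent subsets of $S$. A vector $p\in(0,1)^m$ is \emph{within} Shearer's bound if $Q_S(p)>0$ for all $S$. It is \emph{strictly beyond} the bound if $zp$ fails to be within it for some $z<1$.
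\end{shearer}

Shearer showed that his condition is optimal for abstract events. His example, however, has no variables, while the walks used in applications typically have a property that \cite[Section~1.1]{AI} singles out as the expression of focusing.

\begin{confined}
The actions are \emph{confined} if every action for $f_i$ changes only variables in $\vbl(i)$. They are \emph{local} if, in addition, the distribution of the new values depends only on the old values in $\vbl(i)$.
\end{confined}

From now on $G$ is the \emph{scope graph}, in which $i\neq j$ are adjacent when their scopes intersect. Confined actions for $f_i$ can introduce only $f_i$ and its neighbors, so Shearer's bound for $G$ is sufficient for convergence. We ask whether confinement allows a weaker condition.

\subsection{Variables Help for Product Measures}

For product measures the answer is yes. Kolipaka and Szegedy~\cite{KS} proved that the Moser--Tardos algorithm~\cite{MT} is efficient up to Shearer's bound, and they found that on the 4-cycle solutions exist beyond it. He, Li, Liu, Wang and Xia~\cite{HLLWX} showed that the bound is tight when $G$ is a tree, but never when $G$ has an induced cycle of length at least four. He, Li and Sun~\cite{HLS} then proved that on every such non-chordal graph the Moser--Tardos algorithm itself is efficient at some vectors strictly beyond the bound.

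The closest result in the opposite direction is quantum. He, Li, Sun and Zhang~\cite{HLSZ} proved that Shearer's bound is tight on every system of scopes for local projectors of large dimension. They also showed that for commuting projectors it is again not tight on non-chordal graphs.

We prove that for classical constraints, too, the bound is tight on every system of scopes, as soon as the measure need not be a product. Gibbs measures already suffice. Even for product measures, the algorithmic gain of~\cite{HLS} does not extend to general local resampling oracles.

\subsection{Techniques}

The difficulty is that an unsatisfiable instance needs a flaw in \emph{every} assignment, including those pasted together from pieces of unrelated states. We enforce this by an ordering principle: a constraint is satisfied when it can name a neighbor that precedes it, and not all constraints can do so. The work lies in keeping the charges small while the order is stored in finitely many values and updated one scope at a time.

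We count with the heaps of Cartier and Foata~\cite{CF} and Viennot~\cite{V}, which are equivalent to the stable set sequences of~\cite{KS}. Our first and third examples rest on a protocol that turns a random heap into a reversible sequence of local steps. It borrows its clocks from asynchronous unison~\cite{CFG}, its copy-then-erase pattern from Bennett~\cite{B}, and its error handling from self-stabilization by local checking~\cite{APV}. The second example uses bounded time stamps in the spirit of Israeli and Li~\cite{IL}, taken from the digraphs that Anbalagan et al.~\cite{AHL} built from a theorem of Haight~\cite{H}. It also uses link reversal~\cite{GB} and additive secret sharing.

\section{Statement of Results}

\subsection{Setup}

Fix any scopes $\vbl(1),\ldots,\vbl(m)$. We get to choose the finite domains, the flaws, the measure and the actions. The state space is always the \emph{entire} product of the domains, and $\mu$ is positive on all of it.

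An \emph{$i$-fiber} is a set of states obtained by fixing all variables outside $\vbl(i)$. For confined actions, summing the inequality $\sum_\sigma\mu(\sigma)\rho_i(\sigma,\tau)\le\gamma_i\mu(\tau)$ over the states $\tau$ of a fiber gives
\begin{equation}\label{eq:fiber}
\gamma_i\ \ge\ \max\{\mu(f_i\mid\mathcal F):\ \mathcal F\text{ is an $i$-fiber}\}\enspace.
\end{equation}
Equality holds for the \emph{heat-bath walk}, which addresses $f_i$ by sampling from $\mu$ conditioned on the current $i$-fiber. This is a harmonic walk in the sense of~\cite{AI}. If the right-hand side of~\eqref{eq:fiber} is at most $p_i$ for all $i$ and $p$ is within Shearer's bound, then the instance is satisfiable, by the lopsided form of Shearer's theorem~\cite{SS}. Theorems~\ref{thm:gibbs} and~\ref{thm:oracle} are converses of this fact, up to the boundary.

\subsection{Gibbs Measures}

Call $\mu$ a \emph{Gibbs measure on the scopes} if $\mu\propto\prod_i\phi_i$, where each $\phi_i$ is a positive function of the variables in $\vbl(i)$.

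\begin{theorem}[Main result]\label{thm:gibbs}
If $p$ is strictly beyond Shearer's bound for $G$, then there are an unsatisfiable instance with the given scopes, a Gibbs measure on the scopes, and local actions such that $\gamma_i\le p_i$ for all $i$.
\end{theorem}

By~\eqref{eq:fiber}, the heat-bath walk for this measure also has charges at most $p$. For an example, take the 4-cycle with one variable per edge and all $p_i$ equal. Shearer's bound is $1-1/\sqrt2\approx0.293$. Product measures guarantee satisfiability for all $p_i<1/3$~\cite[Theorem~4]{HLLWX}, whereas Gibbs measures guarantee it at no value above $1-1/\sqrt2$.

\subsection{Resampling Oracles}

The actions in Theorem~\ref{thm:gibbs} need not regenerate the measure. If we give up the Gibbs property and locality, we can have exact regeneration.

\begin{theorem}\label{thm:oracle}
If $p$ is strictly beyond Shearer's bound for $G$, then there are an unsatisfiable instance with the given scopes and a measure $\mu>0$ such that $\mu(f_i\mid\mathcal F)=p_i$ for every $i$ and every $i$-fiber $\mathcal F$. In particular, the heat-bath walk consists of confined resampling oracles with $\gamma_i=\mu(f_i)=p_i$.
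\end{theorem}

Here every flaw is independent of all variables outside its scope, just as under a product measure. So this independence is not what takes the variable LLL beyond Shearer's bound.

\subsection{Product Measures}

For product measures, the results of~\cite{HLLWX} rule out unsatisfiable examples in general. The walk can nevertheless fail.

\begin{theorem}\label{thm:product}
If $p$ is strictly beyond Shearer's bound for $G$, then there are an instance with the given scopes, a product measure $\mu>0$ with $\mu(f_i)\le p_i$ for all $i$, and local, atomic resampling oracles for $\mu$, such that some non-empty set of flawed states is closed under all actions. Hence the walk started from $\mu$ runs forever with positive probability, for every flaw-choice mechanism.
\end{theorem}

When $G$ is not chordal and $p$ is close enough to the boundary at a point covered by~\cite{HLS}, the Moser--Tardos algorithm is efficient on this very instance. Thus two families of local resampling oracles for the same flaws and the same product measure can have different thresholds. Section~\ref{sec:lattice} gives a version on the square lattice in which failure is overwhelmingly likely.

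\subsection{The Role of the Hypotheses}

\begin{remark}
The word ``strictly'' cannot be dropped from Theorems~\ref{thm:gibbs} and~\ref{thm:oracle}. Take a triangle with one variable per edge and $p_1+p_2+p_3=1$. In an unsatisfiable instance with $\mu>0$ and $\mu(f_i)\le p_i$, the flaws would be non-empty and pairwise disjoint. Give the variable shared by $f_i$ and $f_{i+1}$ (indices modulo 3) a value that it takes in some state of $f_{i+1}$. By disjointness this value excludes $f_i$, so the resulting state is flawless.
\end{remark}

\begin{remark}
The proofs apply with $G$ replaced by any spanning subgraph $G'$. The causality digraph is then contained in $G'$ plus loops, provided that in Theorem~\ref{thm:oracle} one resamples only the block and private bit defined in Section~\ref{sec:oracle}. So knowing an undirected causality graph, in addition to the scopes, does not lead beyond Shearer's bound for that graph.
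\end{remark}

\begin{remark}
Our domains are very large and our flaws are not subcubes. The theorems do not exclude better conditions for small domains, or conditions that look inside the flaws, such as that of Harris~\cite{Har}. We do not know whether Theorem~\ref{thm:oracle} holds for Gibbs measures.
\end{remark}

\section{Heaps and Registers}\label{sec:prelim}

For the rest of the paper, $p$ is strictly beyond Shearer's bound. For $S\subseteq[m]$, a \emph{heap} on $S$ is a word over $S$, considered up to swaps of consecutive letters that are distinct and non-adjacent in $G$. Let $M(S)$ be the set of heaps on $S$, and let $x^h$ be the product of $x_i$ over the letters $i$ of $h$, with multiplicity. The Cartier--Foata identity~\cite{CF} states that $\sum_{h\in M(S)}x^h=1/Q_S(x)$ as formal power series.

\begin{lemma}\label{lem:critical}
There are $z_0\in(0,1)$ and a set $V\subseteq[m]$, with $|V|\ge2$ and $G[V]$ connected, such that $a=z_0p$ satisfies the following.
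\begin{enumerate}
\item $\sum_{h\in M(R)}a^h<\infty$ for every $R\subsetneq V$.
\item $\sum_{h\in M(V)}(za)^h$ is finite for $0\le z<1$ and tends to infinity as $z\uparrow1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $z_0$ be the least $z>0$ such that $Q_S(zp)=0$ for some $S$. By continuity it exists and is less than 1. Let $V$ be a minimal set with $Q_V(a)=0$. Since $Q$ factors over components, $G[V]$ is connected, and $|V|\ge 2$ because $a_i<1$. The series $\sum_{h\in M(S)}(za)^h$ in $z$ has non-negative coefficients. By Pringsheim's theorem its radius of convergence is the least positive zero of $Q_S(za)$. This exceeds 1 for $S\subsetneq V$ and equals 1 for $S=V$.
\end{proof}

Renumber so that $V=[k]$ and every $i\in V$ other than $1$ has a neighbor $\pa(i)<i$. This defines a spanning tree of $G[V]$ with root 1. Let $\Desc(i)$ be the set of descendants of $i$, including $i$. Edges, neighbors, and the open and closed neighborhoods $N(i)$ and $N[i]$ all refer to $G[V]$.

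Each variable will be a tuple of \emph{registers}. The registers of an edge $ij$ are stored in one fixed variable of $\vbl(i)\cap\vbl(j)$. The private registers of $i$ are stored in a variable of $\vbl(i)$. The \emph{view} of $i$ consists of its private registers and the registers of its edges. It suffices that $f_i$ be decided by the view of $i$, and actions that read and write only this view are local.

In all three constructions, a flaw $f_i$ with $i\notin V$ is the event that an independent private bit equals 1. The bit is 1 with probability $p_i$, and addressing the flaw resamples it. These flaws meet every requirement of the theorems, so we ignore them below.

\section{A Protocol that Never Stops}\label{sec:protocol}

In this section each $i\in V$ has a single \emph{value} $x_i$, which its neighbors can read. The \emph{local state} at $i$ is $(x_j)_{j\in N[i]}$.

\begin{proposition}\label{prop:protocol}
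For some $b=zp$ with $0<z<1$ one can specify, for every $i\in V$, a finite set of values including a value $0$, a set of \emph{correct} local states, and a subset of \emph{active} ones, each with a probability distribution for a new value of $i$ (a \emph{move} at $i$), so that the following hold.
\begin{itemize}
\item[\rm(R1)] The all-$0$ local states are correct. If all local states of $(x_i)_{i\in V}$ are correct, then one of them is active.
\item[\rm(R2)] A move at $i$ leaves the local state at $i$ correct. For $j\in N(i)$, every correct local state at $j$ that contains $x_j$ and the old $x_i$ stays correct when $x_i$ is replaced by the new value.
\item[\rm(R3)] A move at $i$ changes $x_i$, and the new local state at $i$ determines the old value.
\item[\rm(R4)] There are positive functions $u_i,w_j$ such that every move at $i$ whose outcome has probability $\rho$ multiplies $W=\prod_iu_i(x_i)\prod_{j>1}w_j(x_j,x_{\pa(j)})$ by exactly $\rho/b_i$.
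\end{itemize}
\end{proposition}

The idea is as follows. The root draws a random heap, and each vertex learns the times at which its own letter occurs. The vertices then delete these times in the order of the heap. Deletions are deterministic and reversible, and each multiplies $W$ by $1/b_i$. Beyond Shearer's bound there are so many heaps that the root's one random choice cancels all this growth.

\subsection{Schedules}

A \emph{schedule} with horizon $\ell$ is a tuple $(T_1,\ldots,T_k)$ of subsets of $[\ell]$, called \emph{lists}, such that for every $i$,
\begin{equation}\label{eq:schedule}
T_i\cap T_j=\emptyset\ \text{ for all } j\in N(i),\qquad\text{and}\qquad t+1\in\bigcup_{j\in N[i]}T_j\ \text{ for all } t\in T_i\setminus\{\ell\}\enspace.
\end{equation}
Let $K=3k+2$.

\begin{lemma}\label{lem:schedules}
There are integers $\ell,n_1,\ldots,n_k$, a set $\cH$ of schedules with horizon $\ell$ and $|T_i|=n_i$ for all $i$, and $b=zp$ with $0<z<1$, such that $|\cH|\prod_{i\in V}b_i^{K+n_i}=1$.
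\end{lemma}
\begin{proof}
Given a heap on $V$ with $\ell$ letters, pick a word for it and assign times to its letters from right to left. A letter gets one less than the least time of an equal or adjacent letter to its right, or $\ell$ if there is no such letter. Let $T_i$ be the set of times given to the letter $i$. This is a schedule. Equal or adjacent letters get increasing times from left to right, so sorting the letters by time recovers the heap. Distinct heaps therefore give distinct schedules.

By Lemma~\ref{lem:critical}, the series $\sum_{h\in M(V)}(zp)^h$ has radius of convergence $z_0<1$. So the sum of $p^h$ over heaps with $\ell$ letters is exponentially large for infinitely many $\ell$. There are at most $(\ell+1)^k$ vectors of letter counts. Hence for some $\ell$ and some vector $(n_i)$, the corresponding set $\cH$ of schedules satisfies $|\cH|\prod_ip_i^{K+n_i}>1$. Scale $p$ down to obtain equality.
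\end{proof}

\subsection{Values and Moves}

Let $S_i=\bigcup_{j\in\Desc(i)}N[j]$. Then $S_1=V$, and $S_i$ is the union of $N[i]$ and the sets $S_j$ of the children $j$ of $i$. A value of $i$ consists of a \emph{clock} $c_i\in\{0,\ldots,3k+1\}$, regarded modulo $K$, together with the following subsets of $[\ell]$.
\begin{center}
\begin{tabular}{ll}
clock & lists held by $i$\\ \hline
$0\le c_i<i$ & none\\
$i\le c_i<2k+i$ & a list $T_j$ of size $n_j$ for each $j\in S_i$\\
$2k+i\le c_i\le3k$ & a list $T_i$ of size $n_i$\\
$c_i=3k+1$ & a list $T_i$ of size at most $n_i$
\end{tabular}
\end{center}
The value $0$ is the one with clock $0$. Let $L_i$ be the list $T_i$ held by $i$, or $\emptyset$ if $i$ holds no lists. The local state at $i$ is \emph{correct} if:
\begin{itemize}
\item[(C1)] $c_j-c_i\in\{-1,0,1\}$ modulo $K$ for all $j\in N(i)$.
\item[(C2)] Whenever $i$ and a neighbor hold lists with the same index, these lists are equal.
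\item[(C3)] If $i=1$ and $1\le c_1\le2k$, then the lists held by $i$ form a member of $\cH$.
\item[(C4)] If $c_i>k$, then~\eqref{eq:schedule} holds at $i$ for the sets $L_j$.
\end{itemize}
Vertex $i$ may move only if its local state is correct and every neighbor has clock $c_i$ or $c_i+1$ modulo $K$. There are two kinds of move.
\begin{itemize}
\item \emph{Deletion.} If $c_i=3k+1$ and $L_i\ne\emptyset$, then $i$ deletes $\min L_i$. This is allowed provided that $\min L_i$ is smaller than all elements of $L_j$ for all $j\in N(i)$.
\item \emph{Tick.} If $c_i\ne3k+1$ or $L_i=\emptyset$, then $i$ advances its clock by one, modulo $K$. On reaching clock $i$ it \emph{loads}: the root draws a uniformly random member of $\cH$, and any other vertex copies the lists indexed by $S_i$ from its parent. (The parent holds them, as its clock is $i-1$ or $i$.) On reaching clock $2k+i$ it discards all lists but $T_i$. A tick is allowed provided that every outcome leaves the local state at $i$ correct.
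\end{itemize}
A local state is \emph{active} if it allows a move.

\subsection{Proof of Proposition~\ref{prop:protocol}}

\noindent{\bf (R1).} The first claim is clear. Suppose that all local states are correct. Around any cycle of $G[V]$ the differences in (C1) sum to a multiple of $K$ of absolute value at most $k$, hence to zero. So the clocks lift to integers that differ by at most one across each edge. Normalize the least lifted clock $c$ to lie in $\{0,\ldots,3k+1\}$. All lifted clocks are at most $c+k-1$, and the neighbors of a vertex at $c$ are at $c$ or $c+1$.

Suppose that $c=3k+1$ and some vertex at $c$ has a non-empty list. Among these vertices take $i$ with the least $\min L_i$. Its neighbors at $c$ have lists disjoint from $L_i$, and its other neighbors have clock $0$. So $i$ can delete.

Otherwise let $i$ be any vertex at $c$. We show that it can tick. The tick preserves (C1). If $c>k$, it creates no list and leaves $L_i$ unchanged, so it preserves (C2)--(C4) as well. If $c\le k$, then all clocks are below $2k$, so $j$ holds lists exactly when $c_j\ge j$. In that case its parent holds lists too, since $c_{\pa(j)}\ge j-1\ge\pa(j)$. By (C2) and (C3), all lists held anywhere come from a single member of $\cH$, held by the root. The tick keeps this true, which gives (C2) and (C3). Condition (C4) is void after the tick unless $c=k$. In that case all vertices hold lists, and (C4) follows from~\eqref{eq:schedule}.

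\medskip\noindent{\bf (R2).} Ticks keep the local state at $i$ correct by definition. During a deletion the neighbors have clock $3k+1$ or $0$, so none holds a list with index $i$, and (C2) is kept. The deleted time is not of the form $t+1$ with $t\in L_i$, so (C4) is kept.

Now let $j\in N(i)$. Conditions (C1) and (C2) for the pair $i,j$ are symmetric, so they hold after the move. The only other condition at $j$ that involves $x_i$ is (C4), and it involves only $L_i$. When $i$ loads we have $c_j\le i\le k$, so (C4) is void at $j$. When $i$ deletes, the deleted time is smaller than all of $L_j$, so it is not of the form $t+1$ with $t\in L_j$. No other move changes $L_i$.

\medskip\noindent{\bf (R3).} Every move clearly changes $x_i$. The move was a deletion exactly when the new clock is $3k+1$ and $|L_i|<n_i$. If the time $t$ was deleted, then all remaining elements of $\bigcup_{j\in N[i]}L_j$ exceed $t$. By (C4) they include $t+1$, unless $t=\ell$. So they determine $t$.

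The only tick that discards a non-empty list is the one to clock $2k+i$. At that moment all neighbors have clock $2k+i-1$ or $2k+i$. So each neighbor $j$ holds $T_j$, and each child $j$, being larger than $i$, still holds all lists indexed by $S_j$. By (C2) these include copies of all the discarded lists.

\medskip\noindent{\bf (R4).} Define $B_j>0$ by $B_j^K=\prod_{l\in\Desc(j)}b_l^{-(K+n_l)}$, so that $B_1^K=|\cH|$. Let $w_j=B_j^d$ if $c_j-c_{\pa(j)}\equiv d$ with $d\in\{-1,0,1\}$, and let $w_j=1$ otherwise. A deletion leaves $\prod_jw_j$ unchanged. A tick at $i$ multiplies it by $\pi_i$, where $\pi_i=B_i/\prod_jB_j$ for $i>1$ and $\pi_1=1/\prod_jB_j$, the products being over the children of the vertex.

Call the clock of $i$, together with $|L_i|$ when the clock is $3k+1$, the \emph{position} of $x_i$. The positions form a cycle of length $K+n_i$, traversed by $K$ ticks and $n_i$ deletions. We let $u_i$ depend only on the position. It must change by the factor $1/b_i$ at a deletion and by $\rho/(b_i\pi_i)$ at a tick, where $\rho=1/|\cH|$ when the root loads and $\rho=1$ otherwise. Such a $u_i$ exists if these factors multiply to one around the cycle. For $i>1$ their product is $b_i^{-(K+n_i)}\pi_i^{-K}=1$. For the root it is $|\cH|^{-1}B_1^K=1$. \qed

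\section{Proofs of Theorems~\ref{thm:gibbs} and~\ref{thm:product}}

Give each edge $ij$ two registers, $x_{ij}$ and $x_{ji}$. The register $x_{ij}$ contains either a value of $i$ or a special symbol, and we say that $i$ \emph{shows} its content to $j$. Vertex $i$ is \emph{coherent} if it shows the same thing to all its neighbors. If a coherent vertex and its neighbors show values to each other, then these values form its local state. To make a move, $i$ writes the new value in all registers $x_{ij}$.

Extend $W$ to all register contents as follows. Evaluate $u_i$ at $x_{ij}$ for the least $j\in N(i)$, and evaluate $w_j$ at the two registers of the edge $\{j,\pa(j)\}$. A factor equals 1 if one of its arguments is a special symbol. Every factor of $W$ now depends on a single edge, and (R4) still holds for every move.

\subsection{Proof of Theorem~\ref{thm:product}}

Use one special symbol, $\bot$, and give each $i$ a private bit $y_i$. For parameters $\Lambda>0$ and $\eta_i\in(0,1)$, let
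\[
\mu\ \propto\ W\cdot\Lambda^{\#\{\text{registers containing }\bot\}}\cdot\prod_i\eta_i^{y_i}(1-\eta_i)^{1-y_i}\enspace.
\]
Different edges and bits are independent, so $\mu$ is a product measure. Let $\mu_i$ be the law of the view of $i$.

Let $F_i$ be the set of views in which $y_i=0$, no register contains $\bot$, and $i$ is coherent with an active local state. In such a view the action is the move of the protocol. Let $I_i$ be the set of views that these moves can produce. Let $\star_i$ be the view in which $y_i=1$ and all edge registers contain $\bot$. In this view the action samples a new view from $\mu_i$ conditioned on the complement of $I_i$. The flaw $f_i$ is present when the view of $i$ lies in $F_i\cup\{\star_i\}$. All actions are local.

We have $\mu_i(\star_i)=\eta_i\alpha_i$ and $\mu_i(I_i)=(1-\eta_i)\delta_i$, where $\alpha_i,\delta_i\in[0,1)$ do not depend on $\eta_i$ and $\alpha_i\to1$ as $\Lambda\to\infty$. Fix $\Lambda$ so that $\alpha_i>b_i$ for all $i$. By the intermediate value theorem we can choose $\eta_i\in(0,1)$ with
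\begin{equation}\label{eq:star}
\mu_i(\star_i)=b_i\,(1-\mu_i(I_i))\enspace.
\end{equation}

By (R3), each view $\tau\in I_i$ is reached from exactly one view $\sigma$, and $\mu_i(\sigma)\rho_i(\sigma,\tau)=b_i\mu_i(\tau)$ by (R4). Each view $\tau\notin I_i$ is reached only from $\sigma=\star_i$, and the same equation holds by~\eqref{eq:star}. Summing over $\tau$ gives $\mu(f_i)=b_i\le p_i$. Since the view is independent of the other registers, the actions are atomic and regenerate $\mu$.

Finally, consider the states in which all $y_i$ are $0$, no register contains $\bot$, and all vertices are coherent with correct local states. By (R1) such states exist and all of them are flawed. By (R2) no action leaves this set. \qed

\subsection{Proof of Theorem~\ref{thm:gibbs}}

We must now put a flaw in every state. We do this with a reset mechanism, each step of which lowers a local energy. Use two special symbols, $\alarm$ and $\wait$, and write $\run$ for any value of the protocol. A coherent vertex is \emph{alarmed}, \emph{waiting} or \emph{running} according to what it shows. The \emph{type} of a tree edge is the pair of things shown on it, the parent's first.

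\medskip\noindent{\bf Defects.} We distinguish the following defects.
\begin{itemize}
\item[(D0)] at $i$: vertex $i$ is not coherent.
\item[(D1)] at $i$: either $i$ is running, no neighbor shows it $\alarm$, and its local state is incorrect when $\wait$ is read as $0$; or $i$ is waiting and some neighbor shows it a value other than $0$.
\item[(D2)] at $j>1$: the edge from $j$ to its parent has type $(\run,\alarm)$, $(\wait,\alarm)$ or $(\wait,\run)$.
\item[(D3)] at $j>1$: that edge has type $(\alarm,\run)$.
\item[(D4)] at $i$: vertex $i$ is alarmed.
\item[(D5)] at $i$: vertex $i$ is waiting.
\end{itemize}
Order all possible defects linearly by severity, from (D0), the most severe, down to (D5). Within (D2) larger $j$ is more severe, within (D3) smaller $j$ is more severe, and other ties are broken arbitrarily. Give the defects weights $1,2,4,\ldots$ in order of increasing severity, and let the energy $H$ be the total weight of those present. A step that removes a defect and creates only less severe ones lowers $H$ by at least 1.

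\medskip\noindent{\bf Flaws and actions.} The flaw $f_i$ is present if one of the following rules applies at $i$, and the first applicable rule gives the action. Conditions on the parent are void for the root, and ``shows'' means shows to $i$.
\begin{enumerate}
\item If there is a defect (D0), (D1) or (D3) at $i$, or (D2) at a child of $i$, then $i$ writes $\alarm$ in all registers $x_{ij}$.
\item If $i$ is alarmed, its parent shows $\alarm$, its children show $\wait$, and no neighbor shows $\run$, then $i$ writes $\wait$.
\item If $i$ is waiting, its parent shows $\run$, its children show $\wait$, and no neighbor shows $\alarm$, then $i$ writes $0$.
\item If $i$ is running, all neighbors show $\run$, and its local state is active, then $i$ makes a move.
\end{enumerate}
The rules read and write only the view of $i$, so the actions are local.

\begin{lemma}\label{lem:unsat}
Every state is flawed.
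\end{lemma}
\begin{proof}
Suppose that no rule applies anywhere. Then there are no defects (D0)--(D3). So all vertices are coherent, the parent of an alarmed vertex is alarmed, the parent of a running vertex is running, and the children of a waiting vertex are waiting.

If some vertex is alarmed, then so is the root, and no vertex is running. Rule 2 then applies at the largest alarmed vertex. If no vertex is alarmed but some vertex is waiting, then Rule 3 applies at the smallest waiting vertex. Otherwise all vertices are running and all local states are correct, so Rule 4 applies somewhere by (R1). Each case is a contradiction.
\end{proof}

\begin{lemma}\label{lem:energy}
Rules 1--3 lower $H$ by at least 1, and Rule 4 does not raise $H$.
\end{lemma}
\begin{proof}
Rule 1 removes the defect that triggered it. Showing $\alarm$ never creates (D1) at a neighbor. So the rule can create only (D2) at $i$, (D3) at children of $i$, and (D4) at $i$. All of these are less severe than (D0), than (D1), and than (D2) at a child of $i$. If the trigger is (D3) at $i$, then the parent shows $\alarm$, so (D2) is not created, and the other two are less severe than the trigger.

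Rule 2 removes (D4) at $i$ and creates (D5) at $i$. It creates no (D1), because no neighbor shows $\run$. The tree edges at $i$ get types $(\alarm,\wait)$ and $(\wait,\wait)$, which are not defects.

Rule 3 removes (D5) at $i$. Since Rule 1 did not apply, every neighbor shows $\wait$ or $0$. So $i$ then reads the all-$0$ local state, which is correct. Changing $\wait$ to $0$ does not affect (D1) at a neighbor. The tree edges at $i$ get types $(\run,\run)$ and $(\run,\wait)$, which are not defects.

Rule 4 changes no edge type, and every coherent neighbor of $i$ is running. By (R2) it creates no (D1).
\end{proof}

\noindent{\bf The measure.} Let $\mu\propto W\varepsilon^H$ with $0<\varepsilon<1$. Each defect and each factor of $W$ is decided by the view of one vertex, so $\mu$ is a Gibbs measure on the scopes.

Fix $i$ and $\tau$. By (R3), at most one state $\sigma$ leads to $\tau$ by Rule 4 at $i$. For this state, (R4) and Lemma~\ref{lem:energy} give $\mu(\sigma)\rho_i(\sigma,\tau)\le b_i\mu(\tau)$. Every state $\sigma$ that leads to $\tau$ by Rules 1--3 has $\mu(\sigma)\le\varepsilon\mu(\tau)\max W/\min W$. Hence $\gamma_i\le b_i+C\varepsilon$, where $C$ does not depend on $\varepsilon$. Since $b_i<p_i$, a small enough $\varepsilon$ gives $\gamma_i\le p_i$ for all $i$. With Lemma~\ref{lem:unsat}, this proves the theorem. \qed

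\section{Proof of Theorem~\ref{thm:oracle}}\label{sec:oracle}

We define an unsatisfiable instance by means of time stamps, and find measures that have the right conditional probabilities for some of the flaws. We then correct them, by commuting projections, to signed measures that work for all flaws. A suitable combination of these is positive.

\subsection{Time Stamps}

We use the following result of Haight~\cite{H}. For this form see \cite[Corollary~4.2 and the proof of Theorem~4.3]{AHL}.

\begin{haight}
For every $\kappa$ there are $q$ and $Y\subseteq\Z_q$ with $Y-Y=\Z_q$ such that no sum of at least one and at most $\kappa$ elements of $Y$, repetitions allowed, equals $0$.
\end{haight}

Let $r=k^2$ and $\kappa=k(r+k)$. Call the elements of $\Z_q$ \emph{labels}. Write $u\prec_sv$ if $v-u$ is a sum of at least one and at most $s$ elements of $Y$, and write $\prec$ for $\prec_{r+k}$. The relation $\prec$ has no closed walk of length between 1 and $k$. Since $Y-Y=\Z_q$, any two labels have a common $\prec_1$-successor and a common $\prec_1$-predecessor. By induction, any $r$ labels have a common $\prec_r$-successor and a common $\prec_r$-predecessor.

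Each edge $ij$ gets two label registers, $x_{ij}$ and $x_{ji}$. Let $x_i=(x_{ij})_{j\in N(i)}$, and call $x=(x_i)_{i\in V}$ a \emph{configuration}. It contains at most $r$ labels. Say that $j$ \emph{covers} its neighbor $i$ if $u\prec x_{ji}$ for every entry $u$ of $x_i$. Let $g_i$ be the event that no neighbor covers $i$. It is decided by the view of $i$.

Covering is acyclic. Indeed, if each vertex $i_s$ of a cycle, possibly of length two, were covered by the next, then $x_{i_si_{s-1}}\prec x_{i_{s+1}i_s}$ would hold all around the cycle. Consequently, \emph{every configuration lies in some $g_i$}.

Whatever the other labels are, $x_i$ can be chosen so that $i$ covers all its neighbors. To \emph{raise} $i$ is to replace $x_i$ by a uniformly random such choice. Let $\Phi_i$ be the corresponding linear operator on measures. Raises of non-adjacent vertices commute. One can also \emph{lower} $i$, that is, choose $x_i$ so that all neighbors cover $i$.

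Call $i$ \emph{clean} if on each edge at $i$ one endpoint covers the other. Raising or lowering $i$ makes it clean and keeps clean vertices clean. For $R\subseteq V$, let $C_R$ be the set of configurations in which all vertices of $R$ are clean. Recall the vector $a$ of Lemma~\ref{lem:critical}.

\begin{lemma}\label{lem:layers}
For every $R\subseteq V$ there is a finite measure $\nu_R$ with support exactly $C_R$ such that $\mathbf 1_{g_i}\nu_R=a_i\Phi_i\nu_R$ for all $i\in R$.
\end{lemma}

Raising $i$ does not change the other coordinates. So the identity implies that under $\nu_R$ the event $g_i$ has conditional probability $a_i$ given $(x_j)_{j\ne i}$.

\begin{proof}
For a heap $h=i_1\cdots i_t$ let $\Phi_h=\Phi_{i_1}\cdots\Phi_{i_t}$, so that the leftmost letter is raised last. Say that $i$ \emph{leads} $h$ if $h$ has a letter in $N[i]$ and the leftmost such letter is $i$. The map $h'\mapsto ih'$ is a bijection from $M(R)$ to the heaps on $R$ led by $i\in R$.

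If $h$ has no letter in $N[i]$, then applying $\Phi_h$ does not affect $g_i$. Otherwise, the last vertex of $N[i]$ to be raised is either $i$, which then covers all its neighbors, or a neighbor, which then covers $i$. So in this case $g_i$ holds after $\Phi_h$ exactly when $i$ leads $h$.

\medskip\noindent\emph{The case $R\ne V$.} Let $\lambda$ be the counting measure on $C_R\setminus\bigcup_{i\in R}g_i$, and let $\nu_R=\sum_{h\in M(R)}a^h\Phi_h\lambda$. This is finite by Lemma~\ref{lem:critical} and is supported in $C_R$. For $i\in R$, multiplying by $\mathbf 1_{g_i}$ keeps exactly the terms led by $i$, and these sum to $a_i\Phi_i\nu_R$.

To determine the support, start from any $x\in C_R$. While $g_i$ holds for some $i\in R$, lower that $i$. Just before this step, $i$ is clean and uncovered, so it covers all its neighbors. Hence the reverse step is a possible outcome of raising $i$. Between two lowerings of $i$, every neighbor of $i$ must be lowered. Vertices outside $R$ are never lowered and $G[V]$ is connected, so the process stops. It stops in the support of $\lambda$, and therefore $\nu_R(x)>0$.

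\medskip\noindent\emph{The case $R=V$.} Fix $y\in Y$. For a label $u$, let $\mathrm{st}(u)$ be the configuration in which all entries of $x_i$ equal $u+iy$. It lies in $C_V$. Let $\lambda$ be the counting measure on $C_V$. Normalize $\sum_{h\in M(V)}(za)^h\Phi_h\lambda$ to a probability measure, and let $\nu_V$ be a limit point as $z\uparrow1$. By Lemma~\ref{lem:critical} the total mass before normalization tends to infinity, while the heaps that omit some letter contribute bounded mass. So the identity holds in the limit.

The support of $\nu_V$ lies in $C_V$. It is invariant under adding a constant to all labels, because $\lambda$ and the $\Phi_i$ are. It is closed under raises, because $a_i\Phi_i\nu_V\le\nu_V$. Take any configuration in the support and a common $\prec_r$-successor $u$ of its labels. Raising $1,\ldots,k$ in turn can produce $\mathrm{st}(u)$. By invariance, the support contains $\mathrm{st}(u)$ for every $u$.

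Now let $x\in C_V$, and choose $u$ so that $u+ky$ is a common $\prec_r$-predecessor of the labels of $x$. Then every label of $\mathrm{st}(u)$ is $\prec$ every label of $x$. Order the vertices so that each comes after those it covers in $x$. Starting from $\mathrm{st}(u)$, give each $i$ in turn the labels $x_i$. At that moment $i$ covers all its neighbors, whether or not they have been relabeled yet. So each step is a possible raise, and $\nu_V(x)>0$.
\end{proof}

\subsection{Commuting Corrections}

Choose rationals $\beta_i\in(a_i,p_i)$ with a common denominator $d$. Give each edge $ij$ two further registers $s_{ij},s_{ji}\in\Z_d$, called \emph{masks}. The \emph{coin} of $i$ is \emph{on} if $\sum_{j\in N(i)}s_{ij}\in\{1,\ldots,\beta_id\}$ modulo $d$. Let $f_i'$ be the event that $g_i$ holds or the coin of $i$ is on. The \emph{block} of $i$ consists of $x_i$ and of both masks on every edge at $i$. It is part of the view of $i$.

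For a signed measure $\nu$ on states $(x,s)$, define a function of the registers outside the block of $i$ by
\[
E_i\nu=\sum_{\text{block of }i}(\mathbf 1_{f_i'}-\beta_i)\,\nu\enspace.
\]
Our goal is a positive $\nu$ with $E_i\nu=0$ for all $i$. Let $\chi_i(x,s)$ be the probability of obtaining the block of $i$ in $(x,s)$ by raising $i$ and drawing the masks of the block independently and uniformly. It depends only on the block and on $(x_j)_{j\in N(i)}$. Define the linear operator
\[
\Theta_i\nu=\frac{\chi_i\cdot E_i\nu}{1-\beta_i}\enspace.
\]

\begin{lemma}\label{lem:commute}
The operators $\Theta_i$ commute, and $P=\prod_{i\in V}(I-\Theta_i)$ satisfies $E_iP=0$ for all $i$.
\end{lemma}
\begin{proof}
If $i\ne j$ are non-adjacent, their blocks are disjoint. Moreover, $\Theta_i$ changes only the block of $i$, with coefficients that do not depend on the block of $j$, and vice versa. So $\Theta_i$ and $\Theta_j$ commute.

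If $i$ and $j$ are adjacent, we claim that $E_j\Theta_i=0$. Fix all registers except $s_{ji}$, which lies in both blocks. The function $\Theta_i\nu$ does not depend on $s_{ji}$. Where it is non-zero, $i$ covers $j$, so $f_j'$ holds exactly when the coin of $j$ is on. This happens for $\beta_jd$ of the $d$ values of $s_{ji}$. Hence $(\mathbf 1_{f_j'}-\beta_j)\Theta_i\nu$ sums to zero over $s_{ji}$, proving the claim. It follows that $\Theta_j\Theta_i=0=\Theta_i\Theta_j$.

Finally, $\chi_i$ sums to one over the block of $i$ and is supported in $f_i'$, so $E_i\Theta_i=E_i$. Moving the factor $I-\Theta_i$ to the left of $P$ gives $E_iP=0$.
\end{proof}

\subsection{A Positive Solution}

Fix a positive distribution on the masks under which the tuples $(s_{ij})_{j\in N(i)}$ are independent for different $i$, and the coin of $i$ is on with probability $(\beta_i-a_i)/(1-a_i)$. Let $\hat\nu_R$ be the product of $\nu_R$ and this distribution. For $i\in R$, given the registers outside the block of $i$, the event $f_i'$ fails under $\hat\nu_R$ with probability $(1-a_i)\cdot\frac{1-\beta_i}{1-a_i}=1-\beta_i$. Thus $\Theta_i\hat\nu_R=0$ for $i\in R$, and
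\[
P\hat\nu_R=\prod_{i\in V\setminus R}(I-\Theta_i)\,\hat\nu_R\enspace.
\]
For any $R'$, the operator $\Theta_i$ takes a signed measure supported over $C_{R'}$ to one supported over $C_{R'\cup\{i\}}$. Hence $P\hat\nu_R$ is supported over $C_R$, and it agrees with $\hat\nu_R$ at every state whose set of clean vertices is exactly $R$. Let
\[
\nu=\sum_{R\subseteq V}\varepsilon^{\,k-|R|}\,P\hat\nu_R\enspace.
\]
By Lemma~\ref{lem:commute}, $E_i\nu=0$ for all $i$. At a state $\omega$ whose set of clean vertices is $R_0$, only the terms with $R\subseteq R_0$ contribute, so $\nu(\omega)=\varepsilon^{k-|R_0|}(\hat\nu_{R_0}(\omega)+O(\varepsilon))$. By Lemma~\ref{lem:layers}, $\hat\nu_{R_0}(\omega)>0$. As there are finitely many states, $\nu$ is positive everywhere for small $\varepsilon>0$.

To obtain $\mu$, normalize $\nu$ and give each $i\in V$ an independent private bit that equals 1 with probability $(p_i-\beta_i)/(1-\beta_i)$. Let $f_i$ be the event that $f_i'$ holds or this bit equals 1. Then $f_i$ has probability $p_i$ given all registers outside the block and bit of $i$. It therefore has probability $p_i$ given any $i$-fiber. The instance is unsatisfiable because $f_i\supseteq g_i$. For the heat-bath walk and any $\tau$ in an $i$-fiber $\mathcal F$, we have $\sum_{\sigma\in f_i}\mu(\sigma)\rho_i(\sigma,\tau)=\mu(f_i\mid\mathcal F)\,\mu(\tau)=p_i\mu(\tau)$, which is regeneration. \qed

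\section{Application to the Square Lattice}\label{sec:lattice}

Let $p_c\approx0.1193$ be Shearer's threshold for the square lattice, that is, the infimum of all $t$ such that the constant vector $(t,\ldots,t)$ fails to be within Shearer's bound on some finite grid. Suppose that the scope graph is a grid and the measure is a product. If all flaws have probability at most some fixed $t<p_c$, then any confined resampling oracles find a flawless state quickly, with a suitable flaw choice~\cite{HV}. The Moser--Tardos algorithm remains efficient up to $p_c+1.858\times10^{-22}$~\cite{HLS}. For general oracles, $p_c$ is the exact threshold.

\begin{corollary}
For every $t\in(p_c,1)$ there are constants $c,q,s_0>0$ with the following property. For every $s\ge s_0$ and all scopes whose graph is the $s\times s$ grid, there are an instance with domains of size at most $q$, a product measure $\mu$ with $\mu(f_i)\le t$ for all $i$, and local, atomic resampling oracles, such that the walk started from $\mu$ stops with probability at most $e^{-cs^2}$, for every flaw-choice mechanism.
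\end{corollary}
\begin{proof}
Choose $s_0$ so that the constant vector $t$ is strictly beyond Shearer's bound on the $s_0\times s_0$ grid. Place $\lfloor s/s_0\rfloor^2$ disjoint copies of that grid in the large one. Apply the construction of Theorem~\ref{thm:product} to each copy, with separate registers, and treat the remaining flaws as in Section~\ref{sec:prelim}. The grid has no triangle, so each variable lies in at most two scopes and stores boundedly many registers. Each copy starts in its closed set of flawed states independently, with a positive probability that depends only on $t$. The walk can stop only if no copy does.
\end{proof}

\end{document}
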